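# Magnetic Energy Bounds on the Stabilizing Capacitance of DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulated loads can destabilize a DC grid. The usual remedy is a capacitor at every load, sized in proportion to its power. We ask how much capacitance a given network needs for small-signal stability when arbitrary passive shunt dampers that block DC may be placed at arbitrary buses. We consider networks of any topology with resistive-inductive lines, ideal voltage sources and a static loading margin. Each load has bounded admittance below a crossover frequency and is passive above it. When the crossover frequency is infinite, the least capacitor energy that guarantees stability lies between 1/9 and 2 times the magnetic energy of the lines, with the load currents divided according to inductance. The upper bound is achieved by one explicit RC branch per load, and its constant is optimal for RC dampers. For lines with a common time constant, the required capacitance therefore scales with the line losses rather than with the load power. For finite crossover we obtain bounds that match up to universal factors in capacitance and in frequency. For a single line with vanishing resistance we find the exact minimum.

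## I. Introduction

A converter that regulates its output behaves as a constant power load (CPL) within its control bandwidth. Its negative incremental conductance interacts with the line inductance, and capacitors are installed to suppress the resulting instability. It is natural to ask how much of this capacitance is unavoidable.

Existing sizing rules for networks use a bare capacitor at each load [1]–[4]. Let $Y_k$ bound the admittance of load $k$, and let $\tau$ bound the line time constants. For CPLs, the condition $C_k>\tau Y_k$ is sufficient under a loadability constraint, and it is necessary for bare capacitors if the topology is unknown [2], [3]. Cavanagh, Vorobev and Turitsyn [1] treated generic loads that become passive above a crossover frequency. They introduced the *Augmented Power Dissipation*, the dissipated power after all admittances are rotated by an angle $\phi(\omega)$, and obtained the rule

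$$C_k>\frac{\tau Y_k}{\sqrt{1-R_{\Pi_k}Y_k}},\tag{1}$$

where $R_{\Pi_k}$ is the resistance of a path from the load to a source. They also showed that capacitors can be shared and placed away from the loads. Later certificates [5]–[7] cover wider classes of devices, but do not give lower bounds on the capacitance of all possible designs.

For a single converter, the Middlebrook criterion [8] leads to optimal values for several fixed damping circuits [9]–[11]. More general dampers, including multiport ones, have been designed by numerical optimization [12], [13]. We are not aware of an explicit law for the least capacitance of a network.

The main contribution of this manuscript is such a law, valid for ideal sources and under a static loading margin. For an infinite crossover frequency and a common line time constant it reads

$$\frac19\,\frac{\tau P_{\rm loss}}{V^2}\;\le\; C_{\min}\;\le\; 2\,\frac{\tau P_{\rm loss}}{V^2}.\tag{2}$$

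Here $V$ is the nominal voltage and $P_{\rm loss}$ is the line loss when load $k$ draws the current $VY_k$. The rules of [1]–[3] require more than $\tau P/V^2$ in total, where $P=V^2\sum_kY_k$ is the load power. The improvement is thus a factor of at least $P/(2P_{\rm loss})$, and no choice of passive shunt circuits or of their locations can gain more than a further factor of 18. We also treat unequal time constants and finite crossover.

The upper bound uses a positive rotation, an option noted but not pursued in [1]. The single angle $\phi=\pi/6$ turns out to certify a limiting form of Middlebrook's optimal damper at all frequencies, so differently tuned dampers can share one network. The lower bound follows from the absence of real unstable poles, tested on all time scales at once.

## II. Problem Formulation

Each line $e$ has admittance $1/(r_e+sL_e)$ with $r_e,L_e>0$. Sources are ideal, so their voltage perturbations vanish. Vectors are indexed by the other buses and extended by zero at the sources. Parts of the network that meet only at sources do not interact. We therefore assume that the non-source buses form a connected graph with at least one line to a source.

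Define the real symmetric matrix $M$ by

$$v^\dagger Mv=\sum_e\frac{|\nabla_ev|^2}{L_e},$$

where $\nabla_ev$ is the voltage drop on line $e$. This grounded Laplacian is positive definite, and $M^{-1}$ has positive entries. The conductance matrix $G$ is defined in the same way with $r_e$ in place of $L_e$.

Fix bounds $Y_k\ge0$, not all zero, and a crossover frequency $\Omega\in(0,\infty]$. Write $Y=\operatorname{diag}(Y_k)$.

**Definition 1.** A load $y_k(s)$ is *admissible* if it is real rational, proper and stable, and

$$|y_k(j\omega)|\le Y_k\quad(|\omega|\le\Omega),\qquad \operatorname{Re}y_k(j\omega)\ge0\quad(|\omega|>\Omega).$$

This is the load model of [1]. For $\Omega=\infty$ it includes the ideal CPL $y_k=-Y_k$.

**Definition 2.** A *damper* at bus $k$ is a shunt with a rational positive real admittance $D_k(s)$ such that $D_k(0)=0$. Its *capacitance* is $C_k=D_k'(0)$, the steady-state charge per volt. It is an *RC damper* if $D_k=\sum_i sc_i/(1+sT_i)$ with $c_i,T_i\ge0$.

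Dampers include bare capacitors and all RLC one-ports that block DC. They may be placed at loaded or unloaded buses, and $D_k=0$ is allowed. The nodal admittance matrix is

$$\mathcal Y(s)=Y_{\mathcal N}(s)+\operatorname{diag}\big(D_k(s)+y_k(s)\big),$$

where $Y_{\mathcal N}$ is the contribution of the lines.

**Definition 3.** A set of dampers is *stabilizing* if, for all admissible loads, $\mathcal Y(s)$ is nonsingular wherever it is finite in $\operatorname{Re}s\ge0$. The infimum of $\sum_kC_k$ over stabilizing sets is $C_{\min}$. The same infimum over RC dampers is $C^{RC}_{\min}$.

Nonsingularity is necessary for asymptotic stability. The dampers constructed below are proper and stable, so for them it places all natural frequencies in the open left half plane.

**Assumption 1.** With $\tau_0=\min_eL_e/r_e$, we have $Y\preceq\frac45\tau_0M$.

Note that $\tau_0M\preceq G$, with equality for a common time constant. Dampers have no effect at $s=0$, so $Y\prec G$ is necessary in any case. For a common time constant, Assumption 1 allows admittances up to 80% of this static limit.

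## III. Magnetic Energy and Stability Conditions

### A. Flux Representation

**Definition 4.** Let $\Phi(0)=M^{-1}Y\mathbf 1$. For $a>0$, let $\Phi(a)$ be the largest nonnegative solution of

$$(M\Phi)_k=\frac{Y_k\Phi_k}{\Phi_k+a}.\tag{3}$$

For $a\ge0$ and $\Phi=\Phi(a)$, put

$$m_k=\frac{Y_k}{\Phi_k+a},\qquad J_k=m_k\Phi_k,\qquad E(a)=\Phi^TM\Phi=\sum_kJ_k\Phi_k .$$

Thus $M\Phi=J$ and $Y_k=J_k+am_k$. The quantity $E(a)$ has the units of capacitance.

Suppose that load $k$ draws the current $VY_k$ and that currents divide according to inductance. Then $V\Phi_k(0)$ is the flux linkage between bus $k$ and the sources, and $\frac12V^2E(0)$ is the magnetic energy of the lines. For a common time constant $\tau$ this is the DC current distribution, and $V^2E(0)=\tau P_{\rm loss}$.

For $a>0$, a part $am_k$ of each load is left to the lines, and only the remainder $J_k$ is counted. For a single line, $E(a)=(LY-a)_+^2/L$.

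**Lemma 1.** *The vector $\Phi(a)$ exists, and*

$$M\succeq\operatorname{diag}(m_k).\tag{4}$$

*Moreover, $E(a)=0$ if and only if $Y\preceq aM$, and*

$$E(0)-2a\sum_kY_k\le E(a)\le E(0).\tag{5}$$

*Proof.* We use the classical ground state identity behind Barta's inequality [14]. For a positive vector $\psi$, expanding the squares gives

$$v^\dagger Mv-\sum_k\frac{(M\psi)_k}{\psi_k}|v_k|^2=\sum_{e=\{k,l\}}\frac{\psi_k\psi_l}{L_e}\left|\frac{v_k}{\psi_k}-\frac{v_l}{\psi_l}\right|^2\ge0,$$

where the last sum omits lines incident to a source. Taking $\psi=\Phi(0)$ proves (4) for $a=0$.

For $a>0$, let $T(\Phi)$ be the right side of (3). Iterate $\psi^{n+1}=M^{-1}T(\psi^n)$ from $\psi^0=\Phi(0)$. The map $T$ is order preserving and bounded by $Y\mathbf 1$. Hence the iterates are positive, decrease, and dominate every nonnegative solution. Their limit is $\Phi(a)$. Since $M\psi^n\ge T(\psi^n)$, the identity gives $M\succeq\operatorname{diag}(Y_k/(\psi^n_k+a))$, and (4) follows in the limit.

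If $\Phi=0$, then (4) says $Y\preceq aM$. If $\Phi\ne0$, then (3) gives $a\Phi^TM\Phi<\Phi^TY\Phi$.

Finally, $Y\mathbf 1=J+am$ implies

$$E(0)=E(a)+2a\sum_kJ_k+a^2m^TM^{-1}m .$$

With $z=M^{-1}m$, inequality (4) and Cauchy–Schwarz give $m^Tz\ge\sum m_kz_k^2\ge(m^Tz)^2/\sum m_k$. So $m^TM^{-1}m\le\sum m_k$, and (5) follows. ∎

Inequality (4) takes the place of the path decomposition in [1]. It gives each load a private inductance $1/m_k$ to a source.

### B. Sufficient and Necessary Conditions

The sufficient condition is a scalar form of the zero exclusion principle.

**Lemma 2.** *Let $q$ be real rational, proper and stable. If $q(j\omega)\notin(-\infty,0]$ for all $\omega\ge0$ and $q(\infty)\ge0$, then $q$ has no zero in $\operatorname{Re}s\ge0$.*

*Proof.* For every $\epsilon>0$ the Nyquist curve of $q+\epsilon$ avoids $(-\infty,0]$, so $q+\epsilon$ has no zero in the right half plane. Thus $q$ takes no negative value there. By the open mapping theorem it has no interior zero. Zeros on the axis are excluded by hypothesis. ∎

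The necessary condition involves the dampers only through $C=\operatorname{diag}(C_k)$.

**Lemma 3.** *Let Assumption 1 hold and put $h=2/\Omega$. Every stabilizing set of dampers satisfies*

$$(t+h)M+\frac1tC\succeq Y\qquad\text{for all }t>0.\tag{6}$$

*For $\Omega=\infty$, stability with the ideal CPLs $y_k=-Y_k$ alone implies (6).*

*Proof.* For finite $\Omega$, let

$$g(s)=\sqrt{1+s^2/\Omega^2}-s/\Omega .$$

This function is analytic in the right half plane and continuous on its closure, including infinity. On the imaginary axis $|g|\le1$, and $\operatorname{Re}g(j\omega)=0$ for $|\omega|\ge\Omega$. Polynomials are dense in the disc algebra, so there is a real polynomial $Q$ in $(\Omega-s)/(\Omega+s)$ with $|Q-g|\le\epsilon$ on the closed half plane. The loads

$$y_k=-Y_k\,\frac{Q-\epsilon}{1+2\epsilon}$$

are admissible. For $\Omega=\infty$, take $g=1$ and $y_k=-Y_k$ instead.

For real $s\ge0$, the matrix $\mathcal Y(s)$ is real symmetric, continuous and nonsingular. Also $\mathcal Y(0)\succeq G-Y\succ0$. Hence $\mathcal Y(s)\succ0$ for all $s>0$.

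For such $s$ we have $Y_{\mathcal N}(s)\preceq M/s$. We also have $D_k(s)\le sC_k$, because for $D_k\ne0$ the impedance $1/D_k$ remains positive real after its pole $1/(sC_k)$ is removed. Letting $\epsilon\to0$ gives

$$M/s+sC\succeq g(s)Y .$$

Divide by $g(s)$ and set $t=g(s)/s$, which ranges over $(0,\infty)$. The identity $1/g-g=hs$ gives $1/(sg)=t+h$, and (6) follows. ∎

## IV. Capacitance Bounds

### A. Damper Sizing for General Networks

**Theorem 1.** *Let Assumption 1 hold. Take either $a=0$ and $\theta=1$, or $0<a<1/(2\Omega)$ and $\theta=1-2a\Omega$. At every bus with $J_k>0$, connect to ground a series RC branch with*

$$C_k=\frac{2J_k\Phi_k}{\theta},\qquad R_k=\frac{\sqrt3}{2J_k}.\tag{7}$$

*These dampers are stabilizing, and their total capacitance is $2E(a)/\theta$.*

*Proof.* Fix a complex vector $v\ne0$. The function

$$q(s)=v^\dagger\mathcal Y(s)v=\sum_e\frac{|\nabla_ev|^2}{r_e+sL_e}+\sum_k(D_k+y_k)(s)|v_k|^2$$

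is real rational, proper and stable. We show that the Augmented Power Dissipation $\operatorname{Re}[e^{j\phi}q(j\omega)]$ is positive, with $\phi=\pi/6$ for $0\le\omega\le\Omega$ and $\phi=0$ for $\omega>\Omega$. This implies both hypotheses of Lemma 2, the second by letting $\omega\to\infty$. Since $v$ is arbitrary, the theorem follows.

Above $\Omega$ all elements are passive and the lines are strictly dissipative, so positivity is immediate. It remains to treat $\omega\le\Omega$. We first bound the Augmented Conductance $\operatorname{Re}[e^{j\pi/6}y]$ of each element. For a load it is at least $-Y_k$.

*Lines.* The Augmented Conductance

$$G_e=\frac{\sqrt3\,r_e+\omega L_e}{2(r_e^2+\omega^2L_e^2)}$$

is the weighted mean of $\sqrt3/(2r_e)$ and $1/(2\omega L_e)$, with weights $r_e^2$ and $\omega^2L_e^2$. Put $\omega_0=1/(\sqrt3\tau_0)$, so that $\sqrt3/(2r_e)\ge1/(2\omega_0L_e)$. Then

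$$G_e\ge\frac{\sqrt3\,\tau_0}{2L_e}\quad(\omega\le\omega_0),\qquad G_e>\frac1{2\omega L_e}\quad(\omega>\omega_0).\tag{8}$$

*Dampers.* With $u_k=\omega\Phi_k/\theta$ we have $D_k(j\omega)=2jJ_ku_k/(1+j\sqrt3u_k)$. Its Augmented Conductance is $J_k\gamma(u_k)$, where

$$\gamma(u)=\frac{3u^2-u}{1+3u^2}.$$

We have $\gamma>-2/25$, since $81u^2-25u+2$ has negative discriminant. The main property of $\gamma$ is the identity

$$\frac1{2u}+\gamma(u)-1=\frac{(1-u)^2}{2u(1+3u^2)}\ge0\qquad(u>0).\tag{9}$$

*Low frequencies.* Let $\omega\le\min(\omega_0,\Omega)$. Using (8), $J_k\le Y_k$ and Assumption 1,

$$\operatorname{Re}[e^{j\pi/6}q]\ge\left(\frac{\sqrt3}2-\frac{27}{25}\cdot\frac45\right)\tau_0\,v^\dagger Mv>0 .$$

*Intermediate frequencies.* Let $\omega_0<\omega\le\Omega$. By (8) and (4),

$$\operatorname{Re}[e^{j\pi/6}q]>\sum_k\left(\frac{m_k}{2\omega}+J_k\gamma(u_k)-Y_k\right)|v_k|^2 .$$

The choice of $\theta$ gives $(1-\theta)m_k/(2\omega)\ge am_k$. If $J_k>0$, then $\theta m_k/(2\omega)=J_k/(2u_k)$, and (9) gives

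$$\frac{\theta m_k}{2\omega}+J_k\gamma(u_k)\ge J_k .$$

This also holds when $J_k=0$. Adding the two inequalities and using $Y_k=J_k+am_k$ shows that every term of the sum is nonnegative. ∎

**Remark 1.** Suppose that $a=0$ and the lines have a common time constant. Let $\rho=G^{-1}Y\mathbf 1$ be the vector of relative voltage drops. Then (7) becomes

$$C_k=2\rho_k\,\tau Y_k,\qquad R_k=\frac{\sqrt3}{2Y_k}.\tag{10}$$

The network enters only through the voltage drop at bus $k$.

**Remark 2.** The bounds (8), with the design values on the right, persist if the actual resistances and inductances are smaller. Additional lines only add dissipation. In particular, if $Y\preceq\frac45G$, rule (10) is valid whenever $L_e/r_e\le\tau$ for all lines, which is the line assumption of [1].

### B. A Lower Bound for Arbitrary Dampers

A single value of $t$ in (6) probes one time scale, whereas the fluxes $\Phi_k$ may span many. We therefore average (6) over $t$, with a trial vector concentrated on the buses whose flux is comparable to $t$.

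**Theorem 2.** *Under Assumption 1, every stabilizing set of dampers satisfies*

$$\sum_kC_k\ge\frac19\,E(7/\Omega).$$

*For $\Omega=\infty$ this holds even if stability is required only for the ideal CPLs $y_k=-Y_k$.*

*Proof.* Let $h=2/\Omega$, $a=7h/2$ and $\Phi=\Phi(a)$. For $z,t>0$ define

$$\chi(z)=\frac z{z+3h},\qquad u=\frac{z+3h}t,\qquad F(t,z)=\chi(z)\,u^2e^{-u/3},$$

and put $\chi(0)=F(t,0)=0$. Differentiation gives

$$\partial_zF=\frac{u^2e^{-u/3}}{z+3h}\,\big[1+\chi\,(1-u/3)\big].$$

For $n=1,2,3,4$, the integrals $\int_0^\infty u^ne^{-2u/3}du$ equal $\frac94,\frac{27}4,\frac{243}8,\frac{729}4$. Changing the variable from $t$ to $u$, we obtain

$$\int_0^\infty F^2\,\frac{dt}t=\frac{243}8\chi^2,\qquad\int_0^\infty F^2\,dt=\frac{27}4z\chi,\tag{11}$$

and

$$\begin{aligned}\lambda(z)&:=\int_0^\infty(t+h)(\partial_zF)^2dt\\&=\frac94+\frac98\chi^2+\frac{27h}{4(z+3h)}(1-\chi+\chi^2)\\&=\frac{27}8+\frac98(1-\chi)^2(1-2\chi).\end{aligned}$$

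The last step uses $3h/(z+3h)=1-\chi$. Since $3h\chi'=(1-\chi)^2$,

$$\Lambda(z):=\int_0^z\lambda=\frac{27}8\big(z+h\chi(1-\chi)\big)\le\frac{27}8(z+h\chi).\tag{12}$$

Apply (6) to the vector $x_k(t)=F(t,\Phi_k)$ and integrate over $t>0$. We estimate the three resulting terms, writing $\chi_k=\chi(\Phi_k)$.

*Lines.* For a line $\{k,l\}$ with $\Phi_k\ge\Phi_l$, including a line to a source, Cauchy–Schwarz gives

$$(x_k-x_l)^2\le(\Phi_k-\Phi_l)\int_{\Phi_l}^{\Phi_k}(\partial_zF)^2dz .$$

Multiply by $(t+h)/L_e$, integrate and sum over the lines. Using $M\Phi=J$ and (12),

$$\begin{aligned}\int_0^\infty(t+h)\,x^TMx\,dt&\le\sum_e\frac{\nabla_e\Phi\;\nabla_e\Lambda(\Phi)}{L_e}=\sum_kJ_k\Lambda(\Phi_k)\\&\le\frac{27}8\sum_kJ_k(\Phi_k+h\chi_k).\end{aligned}$$

*Loads.* We have $Y_k\Phi_k=J_k(\Phi_k+7h/2)$ and $(\Phi_k+3h)\chi_k=\Phi_k$. Hence (11) gives

$$\int_0^\infty x^TYx\,dt=\frac{27}4\sum_kY_k\Phi_k\chi_k=\frac{27}8\sum_kJ_k(2\Phi_k+h\chi_k).$$

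*Dampers.* By (11) and $\chi_k\le1$,

$$\int_0^\infty x^TCx\,\frac{dt}t\le\frac{243}8\sum_kC_k .$$

On substituting into (6), the terms containing $h\chi_k$ cancel. What remains is $\frac{243}8\sum_kC_k\ge\frac{27}8\sum_kJ_k\Phi_k$, as claimed. ∎

Combining Theorem 2 with Theorem 1 for $a=0$ and $a=1/(4\Omega)$ gives the central result.

**Corollary 1.** *Every network satisfying Assumption 1 obeys*

$$\frac19E\!\left(\frac7\Omega\right)\le C_{\min}\le C^{RC}_{\min}\le\min\left\{2E(0),\;4E\!\left(\frac1{4\Omega}\right)\right\}.$$

*In particular, $E(0)/9\le C_{\min}\le2E(0)$ for $\Omega=\infty$.*

This proves (2). For finite $\Omega$, the two bounds evaluate $E$ at different arguments. The design (7) with $a=1/(4\Omega)$ uses at most 36 times the minimum capacitance for the crossover frequency $28\Omega$. If $\Omega\ge28\sum_kY_k/E(0)$, no change of frequency is needed, since (5) then gives $E(0)/18\le C_{\min}\le2E(0)$.

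### C. Relationship to Middlebrook's Optimal Damping

For one line and $a=0$, rule (7) gives $C=2LY^2$ and $R=\sqrt3/(2Y)$. These are the limiting values of Middlebrook's optimal parallel damper [9], [10] as the bare filter capacitor is removed. Theorem 1 shows that this design extends to meshed networks with no loss in the constant.

We now show that no RC circuit has a better constant, and we find the optimum over all passive circuits. The argument follows Bode's method of prescribing magnitude on one band and phase on its complement [15].

**Theorem 3.** *Consider one load connected to a source by one line with parameters $r,L$, and suppose that $\Omega LY>1$. Then*

$$\lim_{r\to0}C_{\min}=\frac{(LY-1/\Omega)^2}L=E(1/\Omega),\qquad\lim_{r\to0}C^{RC}_{\min}=2LY^2=2E(0).$$

*Proof.* Choose units with $L=Y=1$. Put $\alpha=1/\Omega<1$ and $N(s)=1/(r+s)+D(s)$.

*Step 1: the Middlebrook condition.* A stabilizing damper satisfies

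$$|N(j\omega)|\ge1\qquad(0<\omega<\Omega).\tag{13}$$

Suppose instead that $|N(j\omega_*)|\le1-2\epsilon$ with $\epsilon>0$. Choose a real multiple $A$ of a stable all-pass function of order at most one with $A(j\omega_*)=-N(j\omega_*)-\epsilon$. Set

$$y(s)=\epsilon+A(s)\frac{\zeta s}{s^2+\zeta s+\omega_*^2}.$$

Then $|y|\le1$ on the axis. For small $\zeta>0$ the second term has modulus at most $\epsilon$ above $\Omega$. So $y$ is admissible, and $N+y$ vanishes at $j\omega_*$.

Conversely, a proper stable damper with $|N|>1$ on $0\le\omega\le\Omega$ is stabilizing. Indeed, $\operatorname{Re}N\ge0$, so the distance from $N$ to $(-\infty,0]$ is $|N|$, which exceeds $|y|$ on this band. Above the band, $\operatorname{Re}(N+y)>0$. Passing to the limit gives $(N+y)(\infty)\ge0$, and Lemma 2 applies.

*Step 2: RC dampers.* Each term $j\omega c/(1+j\omega T)$ lies at distance $\omega c/2$ from $j\omega c/2$. Therefore

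$$\left|\frac1{j\omega}+D(j\omega)\right|\le\left|\frac{\omega C}2-\frac1\omega\right|+\frac{\omega C}2=\max\left\{\frac1\omega,\;\omega C-\frac1\omega\right\}.$$

The left side differs from $|N(j\omega)|$ by at most $r/\omega^2$. For fixed $\omega\in(1,\Omega)$, condition (13) thus gives $\liminf_{r\to0}C^{RC}_{\min}\ge1/\omega+1/\omega^2$. Letting $\omega\to1$ and using Theorem 1 proves the second limit.

*Step 3: an extremal function.* Work in the variable $p=1/s$. For $\eta>\alpha$, put $\beta=2\eta-\alpha$ and $S_c=\sqrt{p^2+c^2}$, and define

$$w(p)=\eta\,p\,\frac{S_\alpha+S_\beta}{\beta S_\alpha+\alpha S_\beta}=p+\frac{(\eta-\alpha)^2}p+O(p^{-3}).$$

For $\alpha=0$ this is $(p+S_\beta)/2$. The function $w$ is analytic in the right half plane and continuous up to the axis. Its values at $p=j\nu$ are as follows.

- For $\alpha<\nu<\beta$, the numbers $S_\beta$ and $S_\alpha/j$ are positive. We have $|S_\alpha+S_\beta|^2=\beta^2-\alpha^2$ and $|\beta S_\alpha+\alpha S_\beta|^2=\nu^2(\beta^2-\alpha^2)$. Hence $|w|=\eta$. Since $\beta>\alpha$, also $\operatorname{Re}w\ge0$.
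- For $0<\nu<\alpha$ and for $\nu>\beta$, we have $\arg w=\pi/2$. In the second range, $|w|\ge\eta\nu/\beta\ge\eta$.

Thus $w-p$ is bounded, vanishes at infinity, and has nonnegative real part on the axis. The Poisson formula gives

$$w(p)-p=\int_\alpha^\beta\frac{p\,d\mu(\nu)}{p^2+\nu^2},\tag{14}$$

where $\mu$ is a positive measure of mass $(\eta-\alpha)^2$.

*Step 4: the lower bound.* Let $D$ be stabilizing, with $r$ so small that $\eta=1-4r>\alpha$. The function $W(p)=p+D(1/p)=p+C/p+O(p^{-2})$ is positive real. Since $\beta\le2$, condition (13) gives $|W(j\nu)|\ge1-r\nu^2\ge\eta$ for $\alpha<\nu<\beta$. Using principal logarithms, define

$$K(p)=p\,\frac{S_\beta}{S_\alpha}\,(\log W-\log w)=\frac{C-(\eta-\alpha)^2}p+O(p^{-2}).$$

For $\alpha<\nu<\beta$, the factor $pS_\beta/S_\alpha$ is positive and $|W|\ge|w|$. For the other $\nu>0$, this factor is positive imaginary and $\arg W\le\pi/2=\arg w$. In both cases $\operatorname{Re}K(j\nu)\ge0$. The same holds for $\nu<0$ by symmetry.

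There are finitely many exceptional points $p_0$ on the axis. Near each, $K$ grows at most as an inverse square root times a logarithm. Add $\epsilon\operatorname{Re}(p-p_0)^{-3/4}$ to $\operatorname{Re}K$ for each such point, apply the minimum principle, and let $\epsilon\to0$. This gives $\operatorname{Re}K\ge0$ in the half plane. Letting $p\to+\infty$ yields $C\ge(1-4r-\alpha)^2$.

*Step 5: the upper bound.* Take $\eta>1$. On the right side of (14), replace $p$ by $p+\epsilon$, and then replace $\mu$ by finitely many atoms of the same total mass. Both changes can be made uniformly small on the closed half plane: the first by uniform continuity, and the second because the shifted integrand is Lipschitz in $\nu$ with constant $\epsilon^{-2}$.

Substituting $p=1/s$ gives a proper stable damper of capacitance $(\eta-\alpha)^2$ with

$$|1/(j\omega)+D(j\omega)|\ge(1+\eta)/2\qquad(0<\omega\le\Omega).$$

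For all small $r$ it follows that $|N|>1$ on the band. Near $\omega=0$ the line admittance dominates the bounded function $D$, and elsewhere it converges uniformly to $1/(j\omega)$. By Step 1 the damper is stabilizing. Letting $\eta\to1$ completes the proof. ∎

## V. Numerical Examples

We evaluate the formulas on the two systems of [1]. Both have $Y_k=0.1016$ S and $\tau=1$ ms, and both satisfy Assumption 1.

### A. Two Interconnected Microgrids

Two loads lie on a chain between two sources, with line resistances of 0.1, 0.2 and 0.05 ohm. Rule (1) requires about 102 µF at each load.

Here $\Phi(0)\approx(8.71,\,5.81)$ µs. Theorem 1 gives 1.77 µF and 1.18 µF, each in series with 8.52 ohm. This is about 69 times less capacitance, and it is valid for every crossover frequency. By Theorem 2, no dampers with less than 0.16 µF in total stabilize the ideal CPLs.

The converters of [1] have $\Omega\approx30160$ rad/s, so $1/(2\Omega)\approx16.6$ µs. Inequality (4) gives $Y\preceq aM$ for $a=8.71$ µs. Hence $E(a)=0$, and Theorem 1 certifies the network with no dampers at this crossover frequency.

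### B. A Long Feeder

One load is fed through a line with $r=1$ ohm and $L=1$ mH. Rule (1) evaluates to 107 µF, while Theorem 1 gives 20.6 µF. In the limit of vanishing resistance at the same inductance, the exact minima from Theorem 3 are 10.3 µF for $\Omega=\infty$ and 4.7 µF for $\Omega=30160$ rad/s.

## VI. Conclusion

For DC networks with ideal sources, a static loading margin and an infinite crossover frequency, the magnetic energy of the lines determines the least stabilizing capacitance within a factor of 18. One RC branch per load achieves this order on every topology. Sharing capacitors, moving them, or using more elaborate passive shunts can save only a bounded factor. For finite crossover, equation (3) removes the part of the load that the lines can support, and the same conclusion holds up to a fixed change of frequency scale.

The constant 2 is optimal for RC dampers. For general passive dampers and infinite crossover, the best universal upper constant lies between 1 and 2, and the best lower constant lies between 1/9 and 1. We have not determined either. The results concern small-signal stability only, and ripple filtering or large load steps may call for more capacitance.
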